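\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\ltwo}[1]{\left\|#1\right\|_2}
\newcommand{\dbase}{\delta_{\mathrm{base}}}

\begin{document}

\title{A One-Gaussian Proof of the Importance Sampling Bound\\ for Monte Carlo Privacy Accounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Monte Carlo accounting certifies the differential privacy (DP) of a matrix mechanism by estimating hockey-stick divergences between a Gaussian mixture and a Gaussian. Andrew and Ganesh recently showed that if one samples from a mixture whose means are stretched by a factor $\alpha > 1$, every importance-weighted sample is at most an explicit number $B(\alpha)$, in both directions of the divergence. We give a simpler proof of this theorem, with the same constant and no additional hypotheses. Once its denominator is cleared, the bound is \textit{linear} in the densities, so it is enough to prove it for one Gaussian. There it follows from a single use of the two-term weighted AM--GM inequality. The same argument covers pairs of mixtures and mode-dependent stretches. For completeness we also derive the optimal stretch and the $1/B$ saving in samples, the latter in a non-asymptotic form.
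\end{abstract}

\section{Introduction and Motivation}

\textit{DP matrix factorization} (DP-MF) \citep{denisov2022improved} trains a model privately by adding noise that is correlated between iterations. When the batches are random, its privacy parameter $\delta$ is governed by a high-dimensional integral involving a Gaussian mixture \citep{choquettechoo2024privacy}. \textit{Monte Carlo accounting} \citep{wang2023randomized, choquettechoo2025near, dong2026bminsep} estimates this integral by sampling and converts the estimate into a formal guarantee. In its plain form it needs on the order of $1/\delta$ samples or more.

\textit{Importance sampling} lowers this cost. For independent noise, \citet{wang2023randomized} used exponential tilting, and \citet{chua2025balls} conditioned on an event outside of which the integrand vanishes. For DP-MF, \citet{andrew2026tractable} proposed stretching the means of the mixture. Their main result (their Lemma~1, the ``Unified Bound'') confines the weighted samples to an explicit interval $[0, B]$, and their saving of a factor $1/B$ in samples follows from it. Their proof, the only earlier one we know of, works with the whole mixture. It restricts to a level set of the likelihood ratio, rewrites the densities as power sums, evaluates the level-set constraint in each direction, compares the power sums by Jensen's inequality, and finally maximizes over the level by calculus.

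In this work, we show that the mixture need not be analyzed at all. If $P$ and $Q$ are the densities being compared and $R$ is the proposal, the theorem says precisely that
\[ P \le e^\epsilon Q + B R \qquad \text{pointwise.} \]
Inequalities of this form can be averaged, so one Gaussian component suffices. For one component, $P$ is a constant multiple of a weighted geometric mean of $Q$ and $R$, and AM--GM finishes the proof.

\Cref{sec:background} sets up the problem and credits the classical ingredients. \Cref{sec:importancesampling} states and proves the bound, and then optimizes the stretch. \Cref{sec:samplecomplexity} deduces the sample complexity.

\section{Background}\label{sec:background}

\subsection{DP-MF}

Consider $m$ iterations of DP-MF with a nonnegative lower-triangular strategy matrix $\bfC$ and noise multiplier $\sigma > 0$, in which examples are assigned to batches independently of one another. Let $\bfx \in \{0,1\}^m$ record the iterations in which a given example is used. Suppose that $\bfC\bfx$ takes the values $\bfc_1, \dots, \bfc_T$, called the \textit{modes}, with probabilities $\pi_1, \dots, \pi_T$. Identifying distributions with their densities, put
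\[ P = \sum_{i \in [T]} \pi_i\, \calN(\bfc_i, \sigma^2 \mathbb{I}), \qquad Q = \calN(\mathbf{0}, \sigma^2 \mathbb{I}), \qquad H_{e^\epsilon}(P, Q) = \int \max\{0, P - e^\epsilon Q\}. \]
The mechanism is $(\epsilon, \delta)$-DP whenever the \textit{forward} divergence $H_{e^\epsilon}(P, Q)$ and the \textit{reverse} divergence $H_{e^\epsilon}(Q, P)$ are both at most $\delta$ \citep{choquettechoo2024privacy}. We use this fact only to read our bounds as privacy guarantees. In the proofs, the modes are arbitrary vectors and $\pi$ is an arbitrary probability vector.

\subsection{Monte Carlo Accounting and Importance Sampling}

For any everywhere positive density $R$, the variable
\begin{equation}\label{eq:estimand}
Y = \max\left\{0, 1 - e^\epsilon \frac{Q(\bfy)}{P(\bfy)}\right\} \frac{P(\bfy)}{R(\bfy)} = \frac{\max\{0, P(\bfy) - e^\epsilon Q(\bfy)\}}{R(\bfy)}, \qquad \bfy \sim R,
\end{equation}
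has mean $H_{e^\epsilon}(P, Q)$. The accountant averages independent copies of $Y$. Plain Monte Carlo takes $R = P$, so that $Y \in [0, 1]$, and the goal is a proposal for which the range is much shorter. The proposal studied here is a mixture of exponentially tilted distributions, a familiar device in rare-event simulation \citep{sadowsky1990large}.

\subsection{R\'enyi DP and Joint Convexity}

The constant in the bound of Andrew and Ganesh also appears in the conversion from R\'enyi DP to approximate DP (\citealp[Theorem~21]{balle2020hypothesis}; \citealp[Proposition~12]{canonne2020discrete}), applied to a Gaussian mechanism. \citet[Appendix~E.2]{wang2023randomized} obtain the same constant by exponential tilting. Our one-Gaussian inequality is a pointwise form of that conversion, and the quadratic identity it uses is the one behind the R\'enyi divergence of two Gaussians \citep{bun2016concentrated, mironov2017renyi}. Arguing component by component is also standard: it is how one proves joint convexity of $H_{e^\epsilon}$, a basic tool in privacy amplification \citep{balle2018privacy}.

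Together, the conversion and joint convexity bound the \emph{mean} of $Y$. Our contribution is to observe that averaging over components before integrating bounds $Y$ \emph{itself}, with the stretched mixture appearing as the remainder term. The proof below does not invoke any of these results.

\section{Importance Sampling and Analysis}\label{sec:importancesampling}

We keep the notation of \citet{andrew2026tractable}. For $x \in \mathbb{R}$, let
\[ P_x = \sum_{i \in [T]} \pi_i\, \calN(x \bfc_i, \sigma^2 \mathbb{I}), \qquad \kappa = \max_{i \in [T]} \frac{\ltwo{\bfc_i}^2}{\sigma^2}, \]
so that $P_1 = P$ and $P_0 = Q$. Given $\{u, v\} = \{0, 1\}$ and a stretch $\alpha > 1$, they estimate $H_{e^\epsilon}(P_v, P_u)$ by sampling from $P_w$, where $w = u + \alpha(v - u)$. Thus the forward proposal is $P_\alpha$ and the reverse proposal is $P_{1 - \alpha}$.

\subsection{Unified Importance Sampling Bound}

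\begin{theorem}[Unified Bound of Andrew and Ganesh]\label{thm:unified}
Let $\epsilon \in \mathbb{R}$, $\alpha > 1$, $\{u, v\} = \{0, 1\}$ and $w = u + \alpha(v - u)$. Then for every $\bfy$,
\[
\max\left\{0, 1 - e^\epsilon \frac{P_u(\bfy)}{P_v(\bfy)}\right\} \frac{P_v(\bfy)}{P_w(\bfy)} \;\le\; B_{\kappa,\epsilon}(\alpha) \triangleq \frac{(\alpha - 1)^{\alpha - 1}}{\alpha^\alpha} \exp\left(\frac{\kappa\alpha(\alpha - 1)}{2} - (\alpha - 1)\epsilon\right).
\]
\end{theorem}

\begin{proof}
Write $B = B_{\kappa,\epsilon}(\alpha)$. Since $B$ and $P_w$ are positive, the claim is equivalent to
\begin{equation}\label{eq:linear}
P_v(\bfy) \le e^\epsilon P_u(\bfy) + B P_w(\bfy).
\end{equation}
The three mixtures have the same weights, so it suffices to prove \eqref{eq:linear} for each mode $\bfc$ separately. Let $g_x$ be the density of $\calN(x\bfc, \sigma^2\mathbb{I})$ at $\bfy$, and let $\theta = 1/\alpha$. We have $v = (1 - \theta)u + \theta w$ and $\theta(1 - \theta)(w - u)^2 = \alpha - 1$, so expanding the squares gives
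\begin{equation}\label{eq:squares}
(1 - \theta)\ltwo{\bfy - u\bfc}^2 + \theta\ltwo{\bfy - w\bfc}^2 = \ltwo{\bfy - v\bfc}^2 + (\alpha - 1)\ltwo{\bfc}^2.
\end{equation}
The weighted AM--GM inequality, $a + b \ge \big(\frac{a}{1 - \theta}\big)^{1 - \theta}\big(\frac{b}{\theta}\big)^{\theta}$ for $a, b > 0$, now yields
\begin{align*}
e^\epsilon g_u + B g_w
&\ge \left(\frac{\alpha^\alpha e^{(\alpha - 1)\epsilon}}{(\alpha - 1)^{\alpha - 1}}\, B\right)^{1/\alpha} \cdot g_u^{1 - \theta} g_w^{\theta} \\
&= e^{(\alpha - 1)\kappa/2} \cdot e^{-(\alpha - 1)\ltwo{\bfc}^2/(2\sigma^2)}\, g_v && \text{by the definition of $B$ and \eqref{eq:squares}} \\
&\ge g_v && \text{since $\ltwo{\bfc}^2/\sigma^2 \le \kappa$.} \qedhere
\end{align*}
\end{proof}

Compared with the original argument, AM--GM does the work of the closing maximization. The level sets, the power sums, Jensen's inequality across the modes and the case distinction between directions are all gone. The proof also explains the formula for $B$: it is the value that makes the two exponentials cancel for the longest mode.

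\paragraph{When the bound is attained.} For $\bfc \ne \mathbf{0}$, the AM--GM step is tight exactly when $e^\epsilon g_u/(1 - \theta) = B g_w/\theta$. This says that $\bfy$ lies on a certain hyperplane with normal $\bfc$. The last step is tight for modes of maximal norm. If the modes are linearly independent and have equal norms, their hyperplanes have a common point, and equality holds there in \cref{thm:unified}. This includes the single Gaussian and the coordinate-vector example noted by Andrew and Ganesh.

\paragraph{Two extensions.} Because the modes never interact, they may be treated differently from one another.
\begin{enumerate}
\item \textbf{Pairs of mixtures.} Suppose that $P$ and $Q$ are both mixtures with weights $\pi_i$ and component covariance $\sigma^2\mathbb{I}$, with respective means $\bfa_i$ and $\bfb_i$ satisfying $\ltwo{\bfa_i - \bfb_i}^2 \le \kappa\sigma^2$. Apply the forward one-mode inequality with $\bfc = \bfa_i - \bfb_i$ at the point $\bfy - \bfb_i$, and average. This shows that $Y \le B_{\kappa,\epsilon}(\alpha)$ in \eqref{eq:estimand} for the proposal $R = \sum_i \pi_i\, \calN(\bfb_i + \alpha(\bfa_i - \bfb_i), \sigma^2\mathbb{I})$.
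\item \textbf{Unequal norms.} Give mode $i$ its own $\kappa_i = \ltwo{\bfc_i}^2/\sigma^2$, stretch $\alpha_i > 1$, position $w_i = u + \alpha_i(v - u)$ and constant $B_i = B_{\kappa_i,\epsilon}(\alpha_i)$. Averaging the one-mode inequalities gives
\[ P_v \le e^\epsilon P_u + \bar{B} R, \qquad \bar{B} = \sum_i \pi_i B_i, \qquad R = \sum_i \frac{\pi_i B_i}{\bar{B}}\, \calN(w_i\bfc_i, \sigma^2\mathbb{I}). \]
For this reweighted proposal, the average of the modes' constants replaces their maximum.
\end{enumerate}

\subsection{Optimizing the Stretch}

We choose $\alpha$ just as \citet{andrew2026tractable} do. Assume $\kappa > 0$, since otherwise $P = Q$. The derivative
\[ \frac{d}{d\alpha} \ln B_{\kappa,\epsilon}(\alpha) = \ln\left(1 - \frac{1}{\alpha}\right) + \kappa\left(\alpha - \frac12\right) - \epsilon \]
increases strictly and continuously from $-\infty$ to $+\infty$ on $(1, \infty)$. So $B_{\kappa,\epsilon}$ is strictly log-convex, and its minimizer $\alpha^*$ is the unique zero of this expression. As $B_{\kappa,\epsilon}$ has limit $1$ at $\alpha = 1$ and decreases strictly on $(1, \alpha^*]$, we get $B_{\kappa,\epsilon}(\alpha^*) < 1$.

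\section{KL-Hoeffding Verification and Sample Complexity}\label{sec:samplecomplexity}

It remains to recover the consequences for the verification protocol of \citet{dong2026bminsep}, as adapted by \citet{andrew2026tractable}. Let $B = B_{\kappa,\epsilon}(\alpha^*)$. By \cref{thm:unified} the weighted samples lie in $[0, B]$, so both divergences are at most $B$ and the mechanism is $(\epsilon, B)$-DP. Fix a threshold $\dbase > 0$ and a slack $\tau > 1$. We may assume $\tau\dbase < B$, as otherwise $(\epsilon, \tau\dbase)$-DP holds with no sampling.

In each direction, the verifier accepts if the average of $n$ independent weighted samples is at most $\dbase$. For $0 < x < p < 1$, the binary relative entropy is
\begin{equation}\label{eq:kl}
D_{KL}(x \| p) = x \ln\frac{x}{p} + (1 - x)\ln\frac{1 - x}{1 - p} = \int_x^p \frac{t - x}{t(1 - t)}\, dt,
\end{equation}
which is increasing in $p$. By \citet[Theorem~1]{hoeffding1963probability}, the average of $n$ i.i.d.\ $[0, 1]$-valued variables with mean at least $p$ is at most $x$ with probability at most $e^{-n D_{KL}(x \| p)}$. Apply this to $Y/B$. For any $q \in (0, 1)$, a direction whose divergence exceeds $\tau\dbase$ is accepted with probability at most $q$ as soon as
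\[ n \;\ge\; n_B \triangleq \frac{\ln(1/q)}{D_{KL}(\dbase/B \,\|\, \tau\dbase/B)}. \]

Now run the mechanism if both directions are accepted, and otherwise run any $(\epsilon, \tau\dbase)$-DP fallback. If both divergences are at most $\tau\dbase$, then both branches are $(\epsilon, \tau\dbase)$-DP. If not, the $(\epsilon, B)$-DP branch is taken with probability at most $q$. The choice of branch does not depend on the data, so averaging the two guarantees shows that the whole procedure is $(\epsilon, \tau\dbase + q(B - \tau\dbase))$-DP.

The corresponding sample count for plain Monte Carlo is $n_1$, the same expression with $1$ in place of $B$. Andrew and Ganesh obtain the saving $1/B$ from a first-order expansion of $D_{KL}$. The integral in \eqref{eq:kl} gives it with explicit error bounds.

\begin{lemma}[Sample complexity]
If $0 < \dbase < \tau\dbase < B \le 1$, then
\[ \frac{1}{B} \;\le\; \frac{n_1}{n_B} \;\le\; \frac{1}{B} \cdot \frac{1 - \tau\dbase}{1 - \tau\dbase/B}. \]
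\end{lemma}

\begin{proof}
Put $a = \dbase$ and $b = \tau\dbase$. Rescaling the variable in \eqref{eq:kl} gives
\[ D_{KL}(a/B \,\|\, b/B) = \int_a^b \frac{t - a}{t(1 - t)} \cdot \frac{1 - t}{B - t}\, dt. \]
The first factor is nonnegative and integrates to $D_{KL}(a \| b)$. The second is nondecreasing on $[0, b]$, so it lies between $1/B$ and $(1 - b)/(B - b)$. The claim follows because $n_1/n_B = D_{KL}(a/B \,\|\, b/B)/D_{KL}(a \| b)$.
\end{proof}

The saving is therefore always at least $1/B$, and it is asymptotic to $1/B$ as $\tau\dbase/B \to 0$.

\paragraph{Future work.} Our proof makes plain why $B$ does not benefit from privacy amplification: each component of $P_v$ is offset only by the matching component of $e^\epsilon P_u$. Andrew and Ganesh ask for a second-moment bound that explains the much smaller variance seen in their experiments. We do not address that question here.

\end{document}
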